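\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Optimal Cost of Malliavin-based Estimators for Densities of Max-stable Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blanchet and Liu estimate the density of a Gaussian-driven max-stable vector, in fixed dimension $d\geq 3$, from exact samples that each carry one Malliavin weight. They state a cost of $O(\varepsilon^{-2}\log\log\log(1/\varepsilon))$ for precision $\varepsilon$. We show that this statement is incorrect: their estimator has infinite variance at every point, and its error with budget $b$ decays no faster than a power of $1/\log\log\log b$. We then find what the approach can achieve. Consider algorithms that rely on the weight only through its integration by parts identity and a second moment bound, and that remain accurate under small, Gaussian-smoothed perturbations of the driving vectors. The optimal number of samples is of order $\varepsilon^{-2}\log\log(1/\varepsilon)$ for $d=3$ and $\varepsilon^{-2}(\log(1/\varepsilon))^{(d-3)/2}$ for $d\geq4$. The lower bound holds on the unperturbed input. For linear kernel and multilevel schemes, the optimal mean integrated squared error from $n$ samples is of order $(\log n)^{d-2}/n$, even if the scheme is tuned to the true law.
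\end{abstract}

\section{Introduction}

Max-stable random fields are the usual models for spatial extremes, such as yearly maxima of rainfall over a region. Fitting them by likelihood requires the joint density at the observed locations. This density is a sum over all partitions of the locations, and the size of the sum is a well-known obstacle to inference \cite{CHG,HDRG}. It is therefore natural to try to estimate the density by simulation.

We work with the model of Blanchet and Liu \cite{BL}. Fix $d\geq3$. Let $(X_n)$ be i.i.d.\ copies of $X\sim N(0,\Sigma)$ in $\R^d$, with $\Sigma$ nonsingular, and let $(A_n)$ be the arrivals of an independent unit rate Poisson process. The object of interest is the density $f$ of the coordinatewise supremum
\[
M=\sup_{n\geq1}\{-\log A_n+X_n\}.
\]

Blanchet and Liu observed that the exact sampler of \cite{LBDM} produces, along with $M$, an integration by parts weight $H$. They insert $H$ in the Malliavin--Thalmaier formula \cite{MT}, perturb its singular kernel as in \cite{KY}, and remove the bias by randomized multilevel Monte Carlo \cite{Gi,Mc,RG}. Their Theorem 1 asserts that the resulting estimator has finite variance and attains precision $\varepsilon$ at cost $O(\varepsilon^{-2}\log\log\log(1/\varepsilon))$. One may ask whether the triple logarithm can be removed. It turns out that the approach cannot even reach it. Our contributions are the following.

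\begin{enumerate}
\item We determine the number of pairs $(M,H)$ needed to estimate $f(x)$. The algorithm may be nonlinear and sequential, but it must be accurate on a small neighborhood of the model, made of max-stable vectors and their weights. The answer (Theorem \ref{T1}) is of order $\varepsilon^{-2}\ell_d(\varepsilon)$, where
\[
\ell_3(\varepsilon)=\log\log(1/\varepsilon),\qquad \ell_d(\varepsilon)=(\log(1/\varepsilon))^{(d-3)/2}\quad(d\geq4).
\]
The upper bound comes from a new estimator, which recovers the spectral density directly from the maxima.

\item We consider linear schemes, with arbitrary kernels, levels and randomization chosen independently of the sample. No neighborhood is needed here. For every max-stable law with Gumbel margins and square integrable density, and for every weight, the mean integrated squared error from $n$ samples is at least of order $(\log n)^{d-2}/n$. This order is attained for $(M,H)$ (Theorem \ref{T2}).

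\item We disprove the variance bound and the central limit theorem of \cite{BL}, for every $\Sigma$ and every $x$, and we find the true error of that estimator (Theorem \ref{T3}).
\end{enumerate}

The lower bounds concern estimation from samples and weights, and they count only the samples drawn. They do not restrict methods that evaluate the partition formula from the known $\Sigma$. Constants depend on $d$.

We know of no earlier correction to \cite{BL}, and of no earlier lower bound for this problem. The closest results concern samples without weights. The frequency-by-frequency analysis of kernel estimators is due to Watson and Leadbetter \cite{WL}, and we adapt it in Theorem \ref{T2}. Rates within a logarithm of $1/n$ are known for analytic densities \cite{Da,GL} and for normal mixtures \cite{Ki}, and the use of band-limited kernels and perturbations comes from that literature. We also use the description of extremal points in \cite{DE,DEO} and Pickands' estimator \cite{Pi}.

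Section \ref{S2} develops the tools and the new estimator. Section \ref{S3} states and proves the theorems, and Section \ref{S4} applies them to the example of \cite{BL}. The appendix proves the properties of $H$ that we need.

\section{General Strategy and Background}\label{S2}

Three facts explain the rate in Theorem \ref{T1}. Along the diagonal, a max-stable density belongs to a finite-dimensional family, so only $m=d-1$ directions are nonparametric. Gaussian smoothing makes frequencies above $R\asymp\sqrt{\log(1/\varepsilon)}$ negligible. Finally, one weight pays for one derivative. The cost is therefore governed by the kernel
\begin{equation}\label{kR}
k_R(y)=\frac1{(2\pi)^m}\int_{\xi\in\R^m,\,|\xi|\leq R}\frac{e^{i\xi\cdot y}}{1+|\xi|^2}\,d\xi,
\qquad s_R:=k_R(0)=\int (k_R^2+|\nabla k_R|^2).
\end{equation}
We have $s_R\asymp\log R$ if $m=2$, and $s_R\asymp R^{m-2}$ if $m\geq3$.

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $\phi_\Sigma$ for the $N(0,\Sigma)$ density, and $\min x$ for the smallest coordinate of $x$. Positive constants $c,C$ may change from line to line. They never depend on $\varepsilon$, $n$, $R$ or $b$.

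\subsection{Step 1: Weights and the Estimator of Blanchet and Liu}

A \emph{weight} for a random vector $Y$ is a square integrable vector $G$ such that
\begin{equation}\label{ibp}
E\,\nabla\psi(Y)=E(\psi(Y)G)
\end{equation}
for all smooth bounded $\psi$ with bounded gradient. If $Y$ has a positive $C^1$ density $f_Y$, this means that $E(G|Y)=-\nabla\log f_Y(Y)$.

The sampler of \cite{LBDM} has parameters $a,\gamma\in(0,1)$ and $n_0\geq1$. With $A_0=0$, let $N=\max(N_A,N_X,N_a)$, where
\begin{gather*}
N_A=1+\max\{n\geq0:A_n\leq\gamma n\},\qquad
N_X=\max(\{n_0\}\cup\{n:\|X_n\|_\infty>a\log n\}),\\
N_a=\big\lceil (A_1e^{\|X_1\|_\infty}/\gamma)^{1/(1-a)}\big\rceil .
\end{gather*}
For $n>N$ we have $-\log A_n+\|X_n\|_\infty\leq-\log A_1-\|X_1\|_\infty$, so the first $N$ terms determine $M$. The weight used in \cite{BL} is $H=\Sigma^{-1}\sum_{k\leq N}X_k$.

For $x\in\R^d$ put $x^\circ=(x_1-x_d,\ldots,x_m-x_d)$. We identify $y\in\R^m$ with $(y,0)\in\R^d$, so that $x=x^\circ+x_d\one$.

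\begin{lemma}\label{L1}
(a) $H$ is a weight for $M$ and has moments of all orders.

(b) For each $\kappa$ there is $C$ such that $E(|H|^2e^{\kappa|M^\circ|};M\in S)\leq C|S|$ for all Borel $S$.

(c) There is a bounded function $\zeta$ of $(M,H)$, with values in $\R^d$, such that $E(\zeta|M)=0$ and $E(H\zeta^T|M)=I$.
\end{lemma}

Part (c) says that $H$ is a uniformly noisy observation of the score. This noise is what hides the perturbation in our lower bound.

We now recall the estimator of \cite{BL}. With $\omega_d$ the volume of the unit ball, let
\[
W_\delta(x)=\frac{\langle M-x,H\rangle}{d\omega_d|M-x|(|M-x|^{m}+\delta)},\qquad
\delta_k=\frac1{\log\log\log(k+e^e)} .
\]
Let $\Delta_1=W_{\delta_1}(x)$ and $\Delta_k=W_{\delta_k}(x)-W_{\delta_{k-1}}(x)$ for $k\geq2$. Let $\bar\Delta_k$ be copies of the $\Delta_k$ computed from independent calls to the sampler, and let $L$ be independent of these calls, with
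\[
P(L\geq k)=g(k)=\frac1{k\log(k+e-1)\log\log(k+e^e-1)} .
\]
The estimator is $V(x)=\sum_{k\leq L}\bar\Delta_k/g(k)$. Its cost is $1+\sum_{k\leq L}\varrho_k$, where the costs $\varrho_k$ of the calls are i.i.d.\ with finite mean. Given a budget $b$, let $B(b)$ be the number of independent copies of $V(x)$ completed, and let $\hat f_b(x)$ be their average (zero if there are none).

\subsection{Step 2: The Density Along the Diagonal}

Let $Y=\sup_n\{-\log A_n+Z_n\}$, where the $Z_n$ are i.i.d.\ copies of a vector $Z$ that has a density and satisfies $Ee^{Z_j}<\infty$. Define the \emph{spectral density} $p$ on $\R^m$ by $p(y)dy=E(e^{Z_d};Z^\circ\in dy)$. The points $-\log A_n+Z_n$ form a Poisson process with intensity $\lambda(x)=e^{-x_d}p(x^\circ)$. For nonempty $B\subseteq\{1,\ldots,d\}$ let $O_B=\{z\leq0:z_j=0\text{ for }j\in B\}$, and put
\begin{equation}\label{Lam}
\Lambda(x)=\int\max_{j\leq d}e^{y_j-x_j}p(y)\,dy,\qquad
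\lambda_B(x)=\int_{O_B}\lambda(x+z)\,dz .
\end{equation}
For the full index set, $\lambda_B=\lambda$. We have $P(Y\leq x)=e^{-\Lambda(x)}$ and $\Lambda(x)\asymp e^{-\min x}$. Also $\lambda_B=-\partial_B\Lambda$, where $\partial_B=\prod_{j\in B}\partial_j$.

Group the coordinates according to the Poisson point that attains the maximum. This gives a partition $\pi$ and \emph{extremal points} $\Phi_B=Y+z_B$, with $z_B\in O_B$ for $B\in\pi$. We use two consequences of the Mecke formula, proved in \cite{DE}.

\begin{enumerate}
\item[F1)] The joint density of $(Y,\pi,(z_B))$ is $e^{-\Lambda(x)}\prod_{B\in\pi}\lambda(x+z_B)$.
\item[F2)] Given the extremal pairs $(A_n,Z_n)$, the remaining pairs form a Poisson process with the original intensity, restricted to $\{Z-\log A<Y\}$.
\end{enumerate}

Replacing $x$ by $x+t\one$ multiplies $\Lambda$ and each $\lambda_B$ by $e^{-t}$. Hence F1 gives
\begin{equation}\label{gam}
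f_Y(x)=e^{-\Lambda(x)}\sum_\pi\prod_{B\in\pi}\lambda_B(x)
=e^{-\Lambda(x)}\sum_{k=1}^d\Lambda(x)^ka_k(x^\circ),
\end{equation}
with $a_k\geq0$ and $a_1(y)=p(y)/\Lambda(y)$. In particular, the law of $\Lambda(Y)$ is a mixture of Gamma laws with shapes $1,\ldots,d$. For $d=2$ this goes back to \cite{GKR}.

\subsection{Step 3: A Neighborhood of the Gaussian Model}

If the law of the input is known exactly, then $f(x)$ is a known number. A lower bound for general algorithms therefore needs a class of inputs. Fix $\eta\in(0,1/2]$ and $K<\infty$. Let $\mathcal P$ be the set of laws of pairs $(Y,G)$ satisfying the following.

\begin{enumerate}
\item[A1)] $Y$ is as in Step 2 with $Z=X'+\mu$. Here $X'\sim N(0,\Sigma/2)$, and the independent drift $\mu$ has density $(1+w)\phi_{\Sigma/2}$ for some function $w$ with $|w|\leq\eta$.
\item[A2)] $G$ is a weight for $Y$, and $E(|G|^2e^{6\|Y^\circ\|_1};Y\in S)\leq K|S|$ for all Borel $S$.
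\end{enumerate}

The choice $w=0$ gives $Y=M$, so $\mathcal P$ contains the law of $(M,H)$ for large $K$, by Lemma \ref{L1}. Let $p_0$ be the spectral density of $M$, which is a multiple of a Gaussian density. Under A1 we have $p=p_0(1+u)$ with $|u|\leq1/2$. Factoring out the contribution of $X'$ also gives, for each $\theta\in\R^m$,
\begin{equation}\label{dec}
\Big|\int e^{(\theta+i\xi)\cdot y}p(y)\,dy\Big|\leq C_\theta e^{-c|\xi|^2}.
\end{equation}

\begin{lemma}\label{L2}
Let $p=p_0(1+u)$ with $|u|\leq1/2$, and fix $\kappa>0$ and $r\geq1$. Then $a_k(y)\leq Ce^{-\kappa|y|}$. If also $|\nabla u|\leq1$, then
\[
f_Y(x)|\nabla\log f_Y(x)|^r\leq C\Lambda(x)e^{-\Lambda(x)/2-\kappa|x^\circ|}.
\]
The constants do not depend on $u$.
\end{lemma}

\begin{proof}
For $j\in B$ and $z\in O_B$ we have $\lambda(x+z)=e^{-x_j}e^{y_j}p(y)$, where $y=(x+z)^\circ$. The map $z\mapsto y$ is affine and injective, and its linear part depends only on $B$. Since $p$ has a Gaussian bound, for every $\kappa'$,
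\[
\int_{O_B}\lambda(x+z)e^{\kappa'|(x+z)^\circ|}dz\leq Ce^{-\min x}\leq C\Lambda(x).
\]
The point $x$ is the maximum of the $x+z_B$, so $|x^\circ|\leq C\max_B|(x+z_B)^\circ|$. This gives the first claim.

The $x$-gradient of the logarithm of the density in F1 has norm at most $\Lambda(x)+C\sum_B(1+|(x+z_B)^\circ|)$. Its conditional mean given $Y=x$ is $\nabla\log f_Y(x)$. Jensen's inequality and the same integral bound give the second claim.
\end{proof}

\subsection{Step 4: The Characteristic Function}

The next two lemmas are used for Theorems \ref{T2} and \ref{T3}.

\begin{lemma}\label{L3}
The density $f$ of $M$ is positive and extends holomorphically to a tube $\{x+iv:|v|<c\}$, on which $|f(x+iv)|\leq Ce^{-\|x\|_\infty}$. Consequently $|\nabla f(x)|\leq Ce^{-\|x\|_\infty}$ and $|Ee^{i\xi\cdot M}|\leq Ce^{-c|\xi|}$.
\end{lemma}

\begin{proof}
Positivity follows from (\ref{gam}). The function $\Lambda(x)=\int\max_je^{z_j}\phi_\Sigma(z+x)dz$ is entire, and
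\[
\Lambda(x+iv)=E\big(\max_je^{X_j-x_j}\,\mathcal E_v\big),\qquad
\mathcal E_v=\exp(-iv^T\Sigma^{-1}X+v^T\Sigma^{-1}v/2).
\]
For small $|v|$, it follows that $|\Lambda(x+iv)-\Lambda(x)|\leq e^{-\min x}/2$. Since $\Lambda(x)\geq e^{-\min x}$, we get $\operatorname{Re}\Lambda(x+iv)\geq e^{-\min x}/2$.

Omitting the index $j$ from the maximum changes $\Lambda(x+iv)$ by at most $Ce^{-x_j}$, and leaves a function that does not depend on the $j$-th variable. Cauchy's estimates then give $|\partial_B\Lambda(x+iv)|\leq C\min_{j\in B}e^{-x_j}$ on a smaller tube. By (\ref{gam}),
\[
|f(x+iv)|\leq Ce^{-\max x}(1+e^{-m\min x})\exp(-e^{-\min x}/2)\leq Ce^{-\|x\|_\infty}.
\]
The last two claims follow from Cauchy's estimates and a shift of contour.
\end{proof}

In the other direction, no max-stable characteristic function decays faster than exponentially. By a max-stable law with Gumbel margins we mean a distribution function $\exp(-E\max_je^{Z_j-x_j})$, where $Z_j\in[-\infty,\infty)$ and $0<Ee^{Z_j}<\infty$.

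\begin{lemma}\label{L4}
Let $\varphi$ be the characteristic function of a max-stable vector $Y$ with Gumbel margins. There are $c,C$, depending only on $d$, such that for $R\geq1$,
\[
\big|\{\xi:\ R/\sqrt d\leq|\xi|\leq2R,\ |\varphi(\xi)|\geq e^{-CR}\}\big|\geq cR^d .
\]
\end{lemma}

\begin{proof}
After a translation, $Ee^{Z_j}=1$. Fix $\theta\geq0$ with $\sum_j\theta_j=1$. Suppose first that $Z$ is finite and has a density. Integrating (\ref{gam}) along the diagonal gives, for $\operatorname{Re}z\geq0$,
\[
Ee^{-z\theta\cdot Y}=\sum_{k=1}^d\Gamma(k+z)\int a_k(y)e^{-z(\theta\cdot y+\log\Lambda(y))}dy .
\]
Here $\theta\cdot y+\log\Lambda(y)\geq\theta\cdot y-\min y\geq0$. Taking $z=0$ shows that $\sum_k\Gamma(k)\int a_k=1$. Moreover, $|\Gamma(k+z)|/\Gamma(k)$ is nondecreasing in $k$. Therefore
\[
F(z):=\Gamma(d)\,Ee^{-z\theta\cdot Y}/\Gamma(d+z)\qquad\text{satisfies}\qquad |F(z)|\leq1 .
\]
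For general $Z$, replace $e^{Z_j}$ by $((1-t)e^{Z_j}+t)e^{t\epsilon_j-t^2/2}$, with independent standard normal $\epsilon_j$, and let $t\downarrow0$. The laws converge weakly and the margins are fixed, so the bound persists.

The function $F$ is holomorphic on $\operatorname{Re}z>-1$. Since $EY_j$ is Euler's constant, Jensen's inequality gives $F(1)\geq1/(2d)$. The Poisson inequality for the subharmonic function $\log|F|$ now yields
\[
\int_{\R}\frac{\log(1/|F(is)|)}{1+s^2}\,ds\leq\pi\log(2d).
\]
Hence $|F(is)|\geq e^{-CR}$ on at least half of $[R,2R]$. Also $|\Gamma(d+is)|/\Gamma(d)\geq|\Gamma(1+is)|\geq e^{-\pi s/2}$ for $s\geq0$. So $|\varphi(s\theta)|\geq e^{-CR}$ on half of $[R,2R]$, and it remains to integrate over $\theta$.
\end{proof}

\subsection{Final Form of the Optimal Estimator}\label{S25}

The idea is to isolate the term $k=1$ of (\ref{gam}), which contains $p$. The functions $s^{k-1}e^{-s}$ are linearly independent, so we can fix $\chi\in C_c^\infty(1,2)$ with
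\begin{equation}\label{chi}
\int\chi(s)s^{k-1}e^{-s}ds=I(k=1),\qquad k=1,\ldots,d+1 .
\end{equation}
Let $\nu(y)=\prod_{j\leq m}\cosh(2y_j)$. Draw $2n$ pairs $(Y_i,G_i)$. From the first $n$, compute Pickands' estimator $\tilde\Lambda$ and a test function $\psi$:
\[
\tilde\Lambda(x)=\Big(\frac1n\sum_{i\leq n}\min_je^{x_j-Y_{ij}}\Big)^{-1},\qquad
\psi(x)=\nu(x^\circ)\tilde\Lambda(x^\circ)\chi(\tilde\Lambda(x)).
\]
Let $R=C_0\sqrt{\log n}$, with $C_0$ large in terms of $\Sigma$. From the other $n$ pairs, compute
\begin{equation}\label{phat}
\hat p(y)=\frac1{n\nu(y)}\sum_{i>n}\Big\{\psi(Y_i)k_R(Y_i^\circ-y)
+\sum_{j\leq m}\partial_jk_R(Y_i^\circ-y)\big(\partial_j\psi(Y_i)-\psi(Y_i)G_{ij}\big)\Big\}.
\end{equation}
The estimate of $f_Y(x)$ is obtained by substituting $\hat p$ for $p$ in (\ref{Lam}) and in the first formula of (\ref{gam}).

\section{Main Results}\label{S3}

An \emph{algorithm} reads i.i.d.\ pairs from an unknown law in $\mathcal P$, stops after a number $T$ of them, and outputs $\hat f$. It may be randomized and sequential, and it may know $\Sigma$, $\eta$ and $K$. It is \emph{$\varepsilon$-accurate at $x$} if $P(|\hat f-f_Y(x)|\leq\varepsilon)\geq2/3$ for every law in $\mathcal P$.

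\begin{theorem}\label{T1}
Fix $d\geq3$, $\Sigma$, $x\in\R^d$, $\eta\in(0,1/2]$ and $K\geq K_0$, where $K_0$ depends only on $\Sigma$ and the parameters of the sampler. There are $c,C>0$ such that the following hold for all small $\varepsilon$.

(a) Every algorithm that is $\varepsilon$-accurate at $x$ has $ET\geq c\,\varepsilon^{-2}\ell_d(\varepsilon)$ when its input is $(M,H)$.

(b) The estimator of Section \ref{S25}, with $n=\lceil C\varepsilon^{-2}\ell_d(\varepsilon)\rceil$, is $\varepsilon$-accurate at $x$.
\end{theorem}

The lower bound does not exploit heavy tails. The weights constructed in its proof have moments of every order, bounded uniformly in $\varepsilon$.

For the second result, fix the law of a pair $(Y,G)$. A \emph{linear scheme} is an estimator
\[
\hat f(x)=\sum_{i=1}^T\{J_i^0(x-Y_i)+\langle J_i(x-Y_i),G_i\rangle\},
\]
where $T$ and the square integrable kernels $J_i^0,J_i$ may be random, but are independent of the sample. They may depend on the law of $(Y,G)$. This covers kernel density estimators and perturbed Malliavin--Thalmaier estimators, with any sample-independent choice of levels and randomization. It covers $\hat f_b$ when cost is counted in calls to the sampler, as in Section 4 of \cite{BL}. Let $\mathcal R(n)$ be the infimum of $E\int(\hat f-f_Y)^2$ over linear schemes with $ET\leq n$.

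\begin{theorem}\label{T2}
Let $d\geq3$. Let $Y$ be max-stable with Gumbel margins and a square integrable density, and let $G$ be any weight for $Y$.

(a) $\mathcal R(n)\geq c(\log n)^{d-2}/n$ for large $n$. For the pair $(M,H)$, also $\mathcal R(n)\leq C(\log n)^{d-2}/n$.

(b) If a linear scheme is unbiased for almost every $x$ and has finite integrated variance, then $E\min(T,t)\geq c(\log t)^{d-2}$ for large $t$.
\end{theorem}

In comparison, the design in \cite{BL} has $E\min(L,t)\sim\log\log\log t$. So no change of kernels or levels can give it finite integrated variance while keeping it unbiased at that cost. The last theorem describes the estimator as published, point by point.

\begin{theorem}\label{T3}
For every $d\geq3$, every nonsingular $\Sigma$ and every $x$, we have $EV(x)^2=\infty$. Moreover, there are $c_x\neq0$, $\alpha>0$ and $\iota\in\{0,1\}$ such that, with $\delta=1/\log\log\log b$,
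\[
\frac{\hat f_b(x)-f(x)}{\delta^\alpha(\log(1/\delta))^\iota}\longrightarrow c_x\quad\text{in probability as }b\to\infty .
\]
For almost every $x$, $\alpha=2/(d-1)$, and $\iota=1$ exactly when $d=3$.
\end{theorem}

We do not dispute the unbiasedness of $V(x)$. The proof sketched in \cite{BL} deduces finite variance from $\sum_kE\bar\Delta_k^2/g(k)<\infty$. However, the summands of $V(x)$ are correlated through $L$, and the criteria in \cite{RG,Vi} also involve the squared bias at level $k$. That bias decays far too slowly here.

\subsection{Proof of Theorem \ref{T1}(a)}

Let $P_0$ be the law of $(M,H)$. We construct $P_1\in\mathcal P$ that is close to $P_0$ but has a different density at $x$, and we apply Le Cam's two-point method. Indices $0$ and $1$ refer to these laws, so $f_0=f$. Put
\[
R=c_1\sqrt{\log(1/\varepsilon)},\qquad \tau=3\varepsilon e^{\Lambda_0(x)}/\lambda_0(x),\qquad\sigma=\tau/\sqrt{s_R},
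\]
where $c_1$ is a small constant.

\medskip\noindent\emph{The perturbed max-stable law.}
Let $h(y)=k_R(y-x^\circ)/s_R$. By (\ref{kR}),
\[
h(x^\circ)=1,\qquad|h|\leq1,\qquad|\nabla h|\leq R,\qquad\textstyle\int(h^2+|\nabla h|^2)=1/s_R .
\]
Let $\bar h=Eh(X^\circ)$, so that $|\bar h|\leq Cs_R^{-1/2}$, and set $u=\tau(h-\bar h)$.

Dividing the Fourier transform of $h$ by that of the law of $X^\circ$, we obtain $\tilde h$ with $E\tilde h(y+X^\circ)=h(y)$ and $|\tilde h|\leq e^{CR^2}$. Define $w(\mu)=\tau(\tilde h(2\mu^\circ)-\bar h)$. If $X'$ and $\mu$ are independent $N(0,\Sigma/2)$ vectors, then $Z=X'+\mu$ and $\mu-X'$ are independent $N(0,\Sigma)$ vectors with sum $2\mu$. Hence $E(w(\mu)|Z)=u(Z^\circ)$ and $Ew(\mu)=0$.

For small $c_1$ we have $|w|\leq C\sqrt\varepsilon\leq\eta$. Thus $w$ defines a law satisfying A1, and its spectral density is $p_1=p_0(1+u)$. For small $\varepsilon$ we also have $|u|\leq1/2$ and $|\nabla u|\leq1$.

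\medskip\noindent\emph{Separation at $x$.}
The value $h(y)$ is an average, over radii $t\leq R$, of the Fourier transform of the uniform law on the unit sphere of $\R^m$, evaluated at $t(y-x^\circ)$. This transform vanishes at infinity because $m\geq2$. The averaging measure escapes to infinity because $s_R\to\infty$. Hence $h(y)\to0$ for every $y\neq x^\circ$.

By dominated convergence in (\ref{Lam}), the perturbation changes $\Lambda(x)$ by $o(\tau)$. The same holds for $\lambda_B(x)$ whenever $B$ is not the full index set. It multiplies $\lambda(x)$ by $1+\tau+o(\tau)$. So (\ref{gam}) gives
\begin{equation}\label{sep}
f_1(x)-f_0(x)=(3+o(1))\varepsilon>2\varepsilon .
\end{equation}

\medskip\noindent\emph{Comparison of the densities and scores.}
Let $r=f_1/f_0$ and $v=\nabla\log r$. Write $\|\cdot\|_q$ for the norm of $L^q(P_0)$, with $P_0$ extended to the whole Poisson process. We claim that
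\begin{equation}\label{key}
\|r(M)-1\|_2+\|v(M)\|_2\leq C\sigma .
\end{equation}

Let $\Phi^j$ be the point that attains $M_j$. In the coordinates $(x_j,x^\circ)$ the intensity is the product $e^{-x_j}\cdot e^{y_j}p_0(y)$. So $(\Phi^j)^\circ$ has a Gaussian density, as noted in \cite{DEO}. Let $q=2+2/m$. The Sobolev embedding $H^1(\R^m)\subset L^q(\R^m)$ gives
\[
\|u((\Phi^j)^\circ)\|_q+\|\nabla u((\Phi^j)^\circ)\|_2\leq C\sigma .
\]
Consider the following functions of $(M,\pi,(z_B))$, with gradients taken in $M$:
\[
\mathcal L=\prod_{B\in\pi}\big(1+u((M+z_B)^\circ)\big),\qquad
\mathcal J=\prod_{B\in\pi}\lambda_0(M+z_B).
\]
Every extremal point is one of the $\Phi^j$. Therefore $2^{-d}\leq\mathcal L\leq2^d$ and $\|\mathcal L-1\|_q+\|\nabla\mathcal L\|_2\leq C\sigma$. Also $|\nabla\log\mathcal J|\leq C\sum_j(1+|(\Phi^j)^\circ|)$, which has moments of all orders.

By F1, $r=e^{-D}r_*$, where $D=\Lambda_1-\Lambda_0$ and $r_*(M)=E_0(\mathcal L|M)$. The conditional law of $(\pi,(z_B))$ given $M$ has density proportional to $\mathcal J$. Differentiating the ratio of integrals gives
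\[
\nabla r_*(M)=E_0(\nabla\mathcal L|M)+\operatorname{Cov}_0(\mathcal L-1,\nabla\log\mathcal J\,|M).
\]
Since $q>2$, H\"older's inequality yields $\|r_*(M)-1\|_2+\|\nabla r_*(M)\|_2\leq C\sigma$.

Next, (\ref{Lam}) and the Cauchy--Schwarz inequality give $|D|+|\nabla D|\leq C\sigma\Lambda_0$. Thus
\[
|r-1|\leq|r_*-1|+C\sigma\Lambda_0e^{C\sigma\Lambda_0},\qquad
|v|\leq2^d|\nabla r_*|+C\sigma\Lambda_0 .
\]
Since $\Lambda_0(M)$ is a mixture of Gamma variables and $\sigma\to0$, this proves (\ref{key}).

\medskip\noindent\emph{The perturbed weight.}
Take $\zeta$ from Lemma \ref{L1}(c), and let
\[
\mathcal G=\{z\in\R^d:\ |r(z)-1|\leq1/2,\ \ |v(z)|\operatorname{ess\,sup}|\zeta|\leq1/2\}.
\]
Under $P_1$, draw $Y$ from $f_1$. If $Y=z\in\mathcal G$, draw $G$ from the conditional law of $H$ given $M=z$, multiplied by the density $1-v(z)\cdot\zeta$. If $Y\notin\mathcal G$, set $G=-\nabla\log f_1(Y)$. By Lemma \ref{L1}(c), for $z\in\mathcal G$,
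\[
E_1(G|Y=z)=-\nabla\log f_0(z)-v(z)=-\nabla\log f_1(z).
\]
So $G$ is a weight. On $\{Y\in\mathcal G\}$ we have $dP_1/dP_0=r(1-v\cdot\zeta)\leq9/4$. Combining this with Lemma \ref{L1} on $\mathcal G$, and using Lemma \ref{L2} off $\mathcal G$, we obtain A2 for $K\geq K_0$. The same argument bounds all moments of $G$. Hence $P_1\in\mathcal P$.

\medskip\noindent\emph{Testing.}
By (\ref{key}) and Chebyshev's inequality, $P_0(Y\notin\mathcal G)\leq C\sigma^2$. Then
\[
P_1(Y\notin\mathcal G)\leq P_0(Y\notin\mathcal G)+\|r(M)-1\|_2\,P_0(Y\notin\mathcal G)^{1/2}\leq C\sigma^2 .
\]
The squared Hellinger distance therefore satisfies
\[
\int(\sqrt{dP_1}-\sqrt{dP_0})^2\leq E_0\big((r(1-v\cdot\zeta)-1)^2;Y\in\mathcal G\big)+C\sigma^2\leq C\sigma^2 .
\]

Suppose that an $\varepsilon$-accurate algorithm has $E_0T\leq n$. The event $\{T\leq6n,\ |\hat f-f_0(x)|\leq\varepsilon\}$ has probability at least $1/2$ under $P_0$. By (\ref{sep}), it has probability at most $1/3$ under $P_1$. It depends on at most $6n$ pairs, whose two laws are within $C\sigma\sqrt n$ in total variation. Hence $n\geq c\sigma^{-2}\geq c\varepsilon^{-2}s_R$. Finally, $s_R\asymp\ell_d(\varepsilon)$. \qed

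\subsection{Proof of Theorem \ref{T1}(b)}

All bounds below are uniform over $\mathcal P$.

\medskip\noindent\emph{The first stage.}
For $z\in\R^d$, the variable $\min_je^{z_j-Y_j}$ is exponential with rate $\Lambda(z)$. Its tail probabilities are values of the distribution function of $Y$. If $\min z=0$, then $\Lambda(z)\asymp1$, and the variable is at most $\max_je^{-Y_j}$, which has an exponential tail.

Write its mean and its empirical mean as integrals of tails, and truncate at $C\log n$. The empirical distribution function has uniform error $O_p(n^{-1/2})$, whatever the law \cite{Kf}. Hence $1/\tilde\Lambda-1/\Lambda=O_p(n^{-1/2}\log n)$, uniformly on $\{\min z=0\}$. The ratio $\vartheta=\Lambda/\tilde\Lambda$ is constant along the diagonal. So with probability tending to one,
\[
\sup|\vartheta-1|\leq n^{-1/3}.
\]
We condition on a first stage with this property. Since $\log\tilde\Lambda$ is $1$-Lipschitz in the maximum norm, we have $|\psi(z)|+|\nabla\psi(z)|\leq Ce^{3\|z^\circ\|_1}$ almost everywhere. On each line parallel to $\one$, $\psi$ is supported in an interval of the parameter $t$ of length $\log2$.

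\medskip\noindent\emph{Bias.}
Let $p^*(y)=\int(\psi f_Y)(y+t\one)\,dt$. Substituting $s=\tilde\Lambda(y+t\one)$ in (\ref{gam}) gives
\[
p^*(y)=\nu(y)\tilde\Lambda(y)\sum_{k=1}^da_k(y)\vartheta(y)^k\int\chi(s)s^{k-1}e^{-\vartheta(y)s}ds .
\]
By (\ref{chi}), the last integral equals $I(k=1)+O(|\vartheta(y)-1|^2)$, since the first order term vanishes. Also $\tilde\Lambda\vartheta a_1=p$. Lemma \ref{L2} then gives
\[
|p^*(y)-\nu(y)p(y)|\leq Cn^{-2/3}e^{-|y|}.
\]

By cutting off and mollifying, (\ref{ibp}) extends to the functions $\psi(z)\partial_jk_R(z^\circ-y)$, because $Y^\circ$ has all exponential moments. Applying it to (\ref{phat}) gives
\[
\nu(y)E\hat p(y)=\int p^*(y')(k_R-\Delta k_R)(y'-y)\,dy' .
\]
The Fourier transform of $k_R-\Delta k_R$ is the indicator of the ball of radius $R$. Since $\nu$ is a finite sum of exponentials, (\ref{dec}) applies to $\nu p$. Therefore, for $C_0$ large,
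\[
\nu(y)|E\hat p(y)-p(y)|\leq Ce^{-cR^2}+CR^mn^{-2/3}\leq Cn^{-1/2}.
\]

\medskip\noindent\emph{Variance.}
By A2 and Lemma \ref{L2}, the measure $S\mapsto E((1+|G|^2)e^{6\|Y^\circ\|_1};Y\in S)$ has a bounded density. The bounds on $\psi$ and its support give
\[
\nu(y)^2\operatorname{Var}\hat p(y)\leq\frac Cn\int(k_R^2+|\nabla k_R|^2)=\frac{Cs_R}n .
\]
Thus the root mean squared error of $\hat p(y)$ is at most $C\sqrt{s_R/n}/\nu(y)$.

\medskip\noindent\emph{Substitution.}
Each quantity in (\ref{Lam}) is an integral of $p$ over part of an affine subspace of $\R^m$, against a density bounded by $Ce^{\|y\|_\infty}$. The function $1/\nu$ is integrable against each of these measures. By Minkowski's inequality, $\Lambda(x)$ and all the $\lambda_B(x)$ are estimated with root mean squared error at most $C\sqrt{s_R/n}$.

These quantities lie in a fixed bounded set, and $f_Y(x)$ is a smooth function of them. So the final error is at most $C\sqrt{s_R/n}$ with probability at least $2/3$. For the stated $n$ we have $s_R\asymp\ell_d(\varepsilon)$, and the result follows. \qed

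\subsection{Proof of Theorem \ref{T2}}

Let $\varphi$ be the characteristic function of $Y$ and let $Q=E(GG^T)$. By (\ref{ibp}), $EG=0$ and $E(e^{i\xi\cdot Y}G)=i\xi\varphi(\xi)$. Since $\varphi\neq0$ near the origin, $Q$ is nonsingular. Put
\[
\rho(\xi)=|\varphi(\xi)|^2(1+\xi^TQ^{-1}\xi).
\]
By the Riemann--Lebesgue lemma, $\rho(\xi)\to0$ as $|\xi|\to\infty$.

Condition on $T$ and the kernels. The Fourier transform of $\hat f$ at $\xi$ is a sum of $T$ independent terms $U_i=e^{i\xi\cdot Y_i}(\alpha_i+\beta_i^TG_i)$, with complex coefficients. We have
\[
EU_i=\varphi(\xi)(\alpha_i+i\beta_i^T\xi),\qquad E|U_i|^2=|\alpha_i|^2+\beta_i^*Q\beta_i .
\]
So $|EU_i|^2\leq\rho E|U_i|^2$ by Cauchy--Schwarz. If $0<\rho\leq1/2$, it follows that $\operatorname{Var}U_i\geq|EU_i|^2/(2\rho)$. With $z=\sum_iEU_i$, the mean squared error at $\xi$ is at least
\[
|\varphi-z|^2+\frac{|z|^2}{2\rho T}\geq\frac{|\varphi|^2}{1+2\rho T}.
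\]
The last bound also holds when $T=0$, and it is convex and decreasing in $T$. After removing the conditioning, we may therefore replace $T$ by $n$. If $|\varphi(\xi)|^2\geq1/n$, the result is at least $1/(3n(1+\xi^TQ^{-1}\xi))$.

Lemma \ref{L4}, with $R=c\log n$, gives a set of volume at least $cR^d$ on which $|\varphi|^2\geq1/n$ and $|\xi|\asymp R$. Plancherel's identity yields $\mathcal R(n)\geq cR^{d-2}/n$.

For the upper bound, let $k$ be the kernel (\ref{kR}) with $d$ in place of $m$, and take
\[
\hat f(x)=\frac1n\sum_{i\leq n}\{k(x-M_i)+\langle\nabla k(x-M_i),H_i\rangle\}.
\]
Its mean is $(k-\Delta k)*f$. By Lemma \ref{L3}, its integrated squared bias is at most $Ce^{-cR}$. Its integrated variance is at most $CR^{d-2}/n$. Choosing $R=C\log n$ proves (a).

For (b), write $e(t)=E\min(T,t)$, which is bounded below for $t\geq1$. We may assume that $e(t)\leq\sqrt t$, and hence that $P(T>t)\leq t^{-1/2}$. By Cauchy--Schwarz, $\hat f\,I(T\leq t)$ has integrated squared bias at most $Ct^{-1/2}$. The average of $j=\lceil\sqrt t\rceil$ independent copies of it is a linear scheme with risk at most $C/j$ and expected cost at most $je(t)$. By (a),
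\[
\frac Cj\geq\frac{c(\log t)^{d-2}}{je(t)},
\]
which proves (b). \qed

\subsection{Proof of Theorem \ref{T3}}

\emph{The bias at level $\delta$.}
Let $\bar f(t)$ be the average of $f$ over the sphere of radius $t$ centered at $x$. Using $E(H|M)=-\nabla\log f(M)$ and polar coordinates, we get
\begin{equation}\label{bias}
EW_\delta(x)=-\int_0^\infty\frac{t^m}{t^m+\delta}\bar f'(t)\,dt,\qquad
\beta(\delta):=EW_\delta(x)-f(x)=\int_0^\infty\frac{\delta}{t^m+\delta}\bar f'(t)\,dt .
\end{equation}
By Lemma \ref{L3}, $\bar f$ extends to an even real analytic function, and $\bar f'$ decays exponentially. The function is not constant, since $\bar f(0)>0=\bar f(\infty)$. Hence $\bar f'(t)\sim c_0t^{j-1}$ as $t\downarrow0$, for some $j\geq2$ and $c_0\neq0$.

Let $q$ be the largest integer with $qm<j$, and expand
\[
\frac\delta{t^m+\delta}=\sum_{l=1}^q(-1)^{l-1}\delta^lt^{-lm}+(-1)^q\frac{\delta^{q+1}t^{-qm}}{t^m+\delta}.
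\]
The first $q$ terms contribute finite multiples of $\delta^l$ to $\beta(\delta)$, with $l<j/m$. If $j<(q+1)m$, substitute $t=\delta^{1/m}s$ in the last term. By dominated convergence, its contribution is asymptotic to a nonzero multiple of $\delta^{j/m}$. If $j=(q+1)m$, it is asymptotic to $(-1)^q(c_0/m)\delta^{j/m}\log(1/\delta)$. Selecting the first nonzero contribution, we obtain
\begin{equation}\label{asy}
\beta(\delta)\sim c_x\delta^\alpha(\log(1/\delta))^\iota,\qquad c_x\neq0 .
\end{equation}
If $\Delta f(x)\neq0$, then $j=2$ and $q=0$, which gives the stated $\alpha$ and $\iota$. This is the case for almost every $x$, because $f$ is analytic and not harmonic.

\medskip\noindent\emph{Infinite variance.}
Let $t_n=\sum_{k\leq n}E\Delta_k/g(k)$ and $\pi_k=P(L=k)$. Suppose that $EV(x)^2<\infty$. Since $E(V(x)|L)=t_L$, we get $\sum_k\pi_kt_k^2<\infty$.

On the other hand, $\sum_k\pi_k/g(k)=\infty$, because $\prod_{k<n}(1-\pi_k/g(k))=g(n)\to0$ and every factor is positive. So $g(n)t_n^2\leq1$ along an infinite set $\mathcal N$ of integers. Summation by parts gives
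\[
\beta(\delta_{n'})-\beta(\delta_n)=\sum_{k=n+1}^{n'}g(k)(t_k-t_{k-1})
=\sum_{k=n+1}^{n'}\pi_kt_k+g(n'+1)t_{n'}-g(n+1)t_n .
\]
Take $n\in\mathcal N$ and let $n'\to\infty$ in $\mathcal N$. By Cauchy--Schwarz, $|\beta(\delta_n)|\leq C\sqrt{g(n)}\leq Cn^{-1/2}$. This contradicts (\ref{asy}).

\medskip\noindent\emph{The error with budget $b$.}
Let $n=\lfloor b\rfloor$, so that $B(b)\leq n$. Since $ng(n)\to0$, with probability tending to one the first $n$ copies of $L$ are all at most $n$. We may therefore replace $L$ by $\min(L,n)$. The truncated estimator $V'$ has mean $f(x)+\beta(\delta_n)$.

For $k\geq2$ we have $|\Delta_k|\leq C|H|(1/\delta_k-1/\delta_{k-1})\leq C|H|g(k)$, and the final bound also holds for $k=1$. Hence
\[
E(V')^2\leq C\,E\min(L,n)^2\leq Cn/\log n .
\]
Kolmogorov's maximal inequality gives $\max_{l\leq n}|\sum_{i\leq l}(V_i'-EV')|=O_p(n/\sqrt{\log n})$.

The truncated cost has mean $O(\log\log\log n)$. By Markov's inequality, $B(b)\geq n/\log\log n$ with probability tending to one. We conclude that
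\[
\hat f_b(x)-f(x)=\beta(\delta_n)+O_p\big(\log\log b/\sqrt{\log b}\big),
\]
and (\ref{asy}) completes the proof. \qed

\section{The Brownian Example}\label{S4}

The experiment in \cite{BL} takes $X$ to be Brownian motion at the times $1/3$, $2/3$ and $1$, with a budget of $10^6$ samples. Here $d=3$. The optimal cost in the sense of Theorem \ref{T1} is of order $\varepsilon^{-2}\log\log(1/\varepsilon)$. For linear schemes and integrated error it is of order $\varepsilon^{-2}\log(1/\varepsilon)$.

The effect in Theorem \ref{T3} is already present at this budget. Every level $k\leq10^6$ has $\delta_k>1$. Integrating (\ref{bias}) by parts shows that $EW_{\delta_k}(x)$ is an average of $f$ in which more than half of the mass lies at distance greater than $1$ from $x$. Reaching $\delta_k=0.1$ would take about $\exp(\exp(\exp10))$ levels. We have run no simulations, and we make no claim about the constants in Theorems \ref{T1} and \ref{T2}.

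\section{Appendix: Properties of the Record-Breaking Weight}

We prove Lemma \ref{L1}. Let $M_n=\max_{k\leq n}\{-\log A_k+X_k\}$.

\subsection{The Integration by Parts Identity}

This is essentially the argument of \cite{BL}. Chernoff's bound and Gaussian tails show that $P(N\geq n)$ decays faster than every power of $n$. By Minkowski's and H\"older's inequalities, $\sum_{k\leq N}|X_k|$ has moments of all orders.

Translating $X_1,\ldots,X_n$ by a common vector translates $M_n$ by that vector. Differentiating the Gaussian density gives
\[
E\nabla\psi(M_n)=E\Big(\psi(M_n)\Sigma^{-1}\sum_{k\leq n}X_k\Big).
\]
Changing the sign of $X_k$ preserves the joint law and the value of $N$. On $\{N<k\}$ it also preserves $M_n$, for $k\leq n$. The sum may therefore be restricted to $k\leq\min(N,n)$. Dominated convergence gives (a).

\subsection{The Local Second Moment}

Let $\bar X_n$ be the average of $X_1,\ldots,X_n$, and let $U_n=\max_{k\leq n}|X_k-\bar X_n|$. On $\{N=n\}$ we have
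\[
H=n\Sigma^{-1}\bar X_n,\qquad M=\bar X_n+(M_n-\bar X_n),\qquad|M^\circ|\leq C(|\bar X_n|+U_n).
\]
For large $n$, the definition of $N$ shows that $\{N=n,\ |\bar X_n|\leq1\}$ is contained in
\[
D_n=\{N_A=n\}\cup\{U_n+\log^+A_1\geq c\log n\}.
\]
For the finitely many other $n$, let $D_n$ be the whole space. The probability of $D_n$ decays faster than every power of $n$, and $Ee^{tU_n}\leq C_tn$ for each $t$.

The vector $\bar X_n\sim N(0,\Sigma/n)$ is independent of $(M_n-\bar X_n,U_n,I(D_n))$. Integrating over it first, and separating $|\bar X_n|\leq1$ from $|\bar X_n|>1$, we obtain
\[
E(|H|^2e^{\kappa|M^\circ|};N=n,M\in S)\leq Cn^2|S|\big\{n^{d/2}E(e^{CU_n};D_n)+e^{-cn}Ee^{CU_n}\big\}.
\]
By Cauchy--Schwarz, the right side is summable in $n$. This proves (b).

\subsection{The Noise in the Weight}

Condition on $M=x$ and the extremal pairs. Let $s=e^{-\min x}$, and consider the box
\[
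\mathcal B=[es,es+1]\times[-1,1]^d .
\]
Up to a null set, every $(A,X)\in\mathcal B$ satisfies $X-\log A<x$. By F2, the number of pairs in $\mathcal B$ is Poisson with mean $P(\|X\|_\infty\leq1)$. Their second components are i.i.d., with the law of $X$ given $\|X\|_\infty\leq1$. They are independent of the arrival times and of the pairs outside $\mathcal B$. Let $\Sigma_1$ be their covariance matrix, which is nonsingular.

We define an event $\mathcal A$ on which the first pair in $\mathcal B$ has index at most $N$. Fix a large constant $s_0$.

If $s\geq s_0$, let $\mathcal A$ be the event that $\mathcal B$ is occupied and at most $s^{1/(1-a)}$ arrivals lie in $[0,es+1]$. The conditional mean number of such arrivals is at most $d+es+1$, so $P(\mathcal A|M)\geq c$ by Markov's inequality. Since $M\geq X_1-\log A_1$, we have $A_1e^{\|X_1\|_\infty}\geq s$. Thus $N\geq N_a\geq s^{1/(1-a)}$, as required.

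If $s<s_0$, let $\mathcal A$ be the event that $\mathcal B$ contains at least $(es_0+1)/\gamma$ pairs. Again $P(\mathcal A|M)\geq c$. The index $n$ of the last of these pairs satisfies $A_n\leq\gamma n$, so $n<N_A\leq N$.

On $\mathcal A$, let $X^*$ be the second component of the first pair in $\mathcal B$. Changing the sign of $X^*$ preserves the conditional law. It also preserves $M$, $N$, $\mathcal A$ and $H-\Sigma^{-1}X^*$. Hence
\[
E(X^*;\mathcal A|M)=0,\qquad E(H(X^*)^T;\mathcal A|M)=P(\mathcal A|M)\,\Sigma^{-1}\Sigma_1 .
\]
The vector $\Sigma\Sigma_1^{-1}X^*I(\mathcal A)/P(\mathcal A|M)$ is bounded and satisfies both identities in (c). We take $\zeta$ to be its conditional mean given $(M,H)$. \qed

\end{document}
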